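# Sparsest approximations are hard in every incoherent dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small mutual coherence and the restricted isometry property make sparsest representations computable, provided they are sparse enough. We prove that these conditions cannot do the same for sparsest approximations. Finding a sparsest ε-approximation is NP-hard in *every* redundant, nearly tight dictionary whose coherence is close to the Welch bound. Checking that a given approximation is sparsest is coNP-hard. This covers spikes and Walsh functions, equiangular tight frames and almost every Gaussian dictionary. For Gaussian dictionaries we also prove that, under the exponential time hypothesis, the problem remains intractable when the algorithm may use $n^{1-\gamma}$ extra atoms and multiply the error by $n^{o(\log n)}$. Both reductions leave the dictionary untouched and encode the hard instance in the right-hand side.

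**Keywords:** Sparsest approximations, Mutual coherence, Best subset selection, Gaussian dictionaries, NP-hardness.

## 1 Introduction

Let $D=(d_1|\dots|d_p)$ be an $n\times p$ matrix of rank $n$, whose columns are called atoms. The sparsest ε-approximations of $y\in\mathbb R^n$ form the set

$$S_0^\epsilon:=\operatorname{argmin}\|x\|_0\ \text{ subject to }\ \|y-Dx\|^2\le\epsilon.\qquad(\mathcal P_0^\epsilon)$$

The optimal value of $\mathcal P_0^\epsilon$ is at most $k$ exactly when

$$E_k(y):=\min\{\|y-Dx\|^2:\|x\|_0\le k\}$$

is at most $\epsilon$.

For $\epsilon=0$, a good dictionary makes the problem easy. Basis pursuit finds every sufficiently sparse representation when $D$ has small mutual coherence [7] or the restricted isometry property [3]. For $\epsilon>0$, these conditions give algorithms whose error is within some factor of $E_k(y)$ [12, 16, 21], but they do not give an element of $S_0^\epsilon$.

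Tardivel, Servien and Concordet [20] point out this gap for the lasso. They replace $\|x\|_0$ by a concave function $\sum_i f_\alpha(|x_i|)$ and prove that its constrained minimizers approach $S_0^\epsilon$ as $\alpha\to0$. Their iterative method, however, is only shown to approach critical points. This leaves open whether any efficient method can reach $S_0^\epsilon$ when the dictionary is good.

The known hardness results do not settle this question. The problem is NP-hard when $D$ is part of the input [6, 15], and it is hard to approximate [9], even under some restrictions on the coherence [4]. Zhang, Wainwright and Jordan [23] obtain hardness for a fixed design, as Bruck and Naor [1] did for a fixed code. In all these works the matrix is built for the reduction.

For random designs, Gupte, Vafa and Vaikuntanathan [13] derive hardness from lattice assumptions. Their designs either have a covariance that encodes a lattice, or are essentially isotropic Gaussian, in a regime where the signal is not identifiable. Other evidence rests on average-case conjectures [2] or on the geometry of the solution set [11]. To our knowledge, NP-hardness was not known for any of the standard incoherent dictionaries, nor for a matrix of independent Gaussian entries.

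This article proves two results in which the dictionary is imposed on the reduction.

- In every redundant, nearly tight dictionary with coherence $n^{-1/2+o(1)}$, the problem $\mathcal P_0^\epsilon$ is NP-hard, at every sparsity between $n^{1/2+\gamma}$ and $n^{1-\gamma}$.
- In a Gaussian dictionary, it remains hard after a large relaxation of both the sparsity and the error.

Section 2 presents the first result and section 3 the second. The proofs are in the appendix. All inputs are rational, and running times count bit operations.

## 2 Sparsest ε-approximations in an incoherent dictionary

Rescaling the atoms does not change $E_k(y)$. Let $G$ be the Gram matrix of the normalized atoms, and let $\mu:=\max_{i\ne j}|G_{ij}|$ be the mutual coherence. We call $D$ *$\kappa$-incoherent* when

$$\mu^2\le\frac{\kappa}{n},\qquad \|G\|\le\frac{\kappa p}{n},\qquad p-n\ge\frac p\kappa.\tag{1}$$

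The first inequality says that $\mu$ is nearly as small as the Welch bound allows. The second says that $D$ is nearly a tight frame. The third asks for some redundancy, without which an orthonormal basis would be an easy case.

The union of the spike and Walsh bases is 2-incoherent. Unions of mutually unbiased bases and equiangular tight frames with $p\ge2n$ are $O(1)$-incoherent, and so are their close rational approximations.

By a *Gaussian dictionary* we mean a matrix of independent $\mathcal N(0,1)$ entries rounded to $n^3$ binary digits, where $p=p(n)$ is computable in polynomial time and $2n\le p\le n^C$. It is $O(\log n)$-incoherent with probability tending to 1. Up to scaling and rounding, this is the model simulated in [20].

**Theorem 1** *Fix $\gamma\in(0,1/4)$ and $C>1$. There is a deterministic polynomial-time algorithm with the following property for all large $n$. Its input consists of*

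- *an $n^{\gamma/50}$-incoherent dictionary $D$ with $p\le n^C$,*
- *an integer $k\in[n^{1/2+\gamma},n^{1-\gamma}]$,*
- *a graph on $m\le n^{\gamma/50}$ vertices and an integer $1\le s<m$.*

*It returns $y$, $\epsilon>0$ and an ε-approximation $x^+$ of $y$ with $\|x^+\|_0=k+1$, such that*

*i) if the graph has an independent set of size $s$, then $E_k(y)\le\epsilon$;*

*ii) otherwise, $E_k(y)>(1+k/n^{1+\gamma})\,\epsilon$.*

In particular, $x^+$ belongs to $S_0^\epsilon$ exactly when the graph has no independent set of size $s$.

**Corollary 1**

*1. Let $(D_n)$ be any family of $n^{o(1)}$-incoherent dictionaries, defined at least when $n$ is a power of two and computable in time polynomial in $n$. With the dictionary restricted to this family:*

- *solving $\mathcal P_0^\epsilon$ is NP-hard;*
- *deciding whether a given $x$ belongs to $S_0^\epsilon$ is coNP-hard;*
- *computing $\min\{\sum_i|x_i|^\alpha:\|y-Dx\|^2\le\epsilon\}$ to within $1/4$ is NP-hard, for $\alpha$ inverse polynomial in the input size.*

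*If the family is only assumed to have polynomial bit size, none of these problems has polynomial-size circuits unless $\mathrm{NP}\subset\mathrm{P/poly}$.*

*2. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time algorithm solves $\mathcal P_0^\epsilon$ for all $(y,\epsilon)$ on a set of Gaussian dictionaries whose probability is bounded away from 0. The same holds for finding a best $k$-term approximation, for any polynomial-time computable $k(n)\in[n^{1/2+\gamma},n-n^\gamma]$.*

For $k\le n^{1-\gamma}$, basis pursuit recovers every $k$-sparse vector in a typical Gaussian dictionary. Thus representations are easy and approximations are hard for the same matrix and the same sparsity. Unlimited preprocessing of $D$ into a data structure of polynomial size does not help. Moreover, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition characterizes $S_0^\epsilon$.

The proof puts large coefficients on a set $A$ of atoms, which forces every good approximation to span them. The other atoms then act through their projections orthogonal to $A$. Each atom of $A$ shifts their inner products by about $1/n$, whereas the original inner products are about $1/\sqrt n$. When $|A|\gg\sqrt n$, a suitable choice of $A$ therefore overwrites the inner products among $m$ atoms with the adjacency matrix of any graph. The atoms of $A$ play a role similar to that of mediators in the perturbation gadgets of Hamiltonian complexity [17], except that they must be found in the given dictionary.

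## 3 Nearly sparsest approximations in a Gaussian dictionary

The gap in theorem 1 is small. It cannot be large at these sparsities, because the restricted isometry property allows $E_k(y)$ to be approximated within a constant factor [16]. The next theorem gives a superpolynomial gap when $k$ is close to $n$.

A Subset Sum instance of size $v$ consists of at most $v$ positive integers and a target, all smaller than $2^v$.

**Theorem 2** *Fix $\gamma\in(0,1)$. For every integer $r\ge1$ there are $c>0$ and an algorithm with the following property. Given a Gaussian dictionary $D$ and a Subset Sum instance of size $v\le r\log_2n$, it returns $y$, $k$ and $\epsilon>0$. For each instance, with probability $1-o(1)$ over $D$,*

*i) if the instance has a solution, then $E_k(y)\le\epsilon$;*

*ii) otherwise, $E_{k+\lceil n^{1-\gamma}\rceil}(y)>n^{c\ln n}\,\epsilon$.*

*The running time is polynomial in $n$, with an exponent independent of $r$.*

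The randomized exponential time hypothesis states that, for some $\beta>0$, no randomized algorithm solves 3-SAT on $v$ variables in time $O(2^{\beta v})$. By the sparsification lemma [14] and the textbook reduction, it implies the same statement for Subset Sum instances of size $v$.

**Corollary 2** *Assume the randomized exponential time hypothesis. Let $\gamma\in(0,1)$ and $\Lambda(n)=n^{o(\log n)}$. No polynomial-time algorithm, on a set of Gaussian dictionaries whose probability is bounded away from 0, returns for all $(y,\epsilon)$ a vector $x$ such that*

$$\|y-Dx\|^2\le\Lambda(n)\,\epsilon\quad\text{and}\quad\|x\|_0\le\|x^*\|_0+n^{1-\gamma},\qquad x^*\in S_0^\epsilon.$$

Here $A$ is chosen greedily, so that prescribed linear relations among the projected atoms hold up to an error $n^{-\Omega(\log n)}$. This is the same scale as in the Karmarkar–Karp method for number partitioning [24]. The relations come from two known constructions: the grouping of variables of Pătraşcu and Williams [18], and Erickson's modified moment curve [8]. Related reductions for constructed dictionaries appear in [19].

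## 4 Conclusion

The standard conditions on a dictionary do not make sparsest approximations tractable. Near-optimal coherence, near-tightness and redundancy together imply that the problem is NP-hard, and a Gaussian dictionary is hard even for very loose approximation.

In both results $y$ is chosen after $D$. They therefore do not address a sparse signal observed with independent noise. They also leave open the case $\epsilon=0$ in a Gaussian dictionary, and sparsities below $\sqrt n$.

## 5 Appendix

We write $V_S$ for the span of the atoms indexed by $S$. Throughout, $n$ is sufficiently large.

### 5.1 Forcing a set of atoms

**Lemma 1** *Let the atoms indexed by $A$ be linearly independent and let $z\in\mathbb Q^n$. One can compute in polynomial time a rational $y\in z+V_A$ such that, for every $s\ge0$,*

$$E_{|A|+s}(y)=\min\{\operatorname{dist}(z,V_{A\cup S})^2:\ S\cap A=\emptyset,\ |S|\le s\}.$$

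**Proof:** Rescale the atoms to integer vectors of norm at most $B$. Write $A=\{a_1,a_2,\dots\}$, take an integer $M>nB^n(B+2\|z\|)$, and set $y:=z+\sum_iM^id_{a_i}$. The inequality "$\le$" is clear, and the right-hand side is at most $\|z\|^2$.

Conversely, let $|S'|\le|A|+s$. Suppose first that $V_{S'}\supset V_A$. Completing the atoms of $A$ to a basis gives $V_{S'}=V_{A\cup S}$ with $|S|\le s$, and $y$ and $z$ are at the same distance from this space.

Otherwise, Cramer's rule gives an integer vector $w\perp V_{S'}$, of norm at most $nB^n$, that is not orthogonal to $V_A$. The integers $w^Td_{a_i}$ are smaller than $M$ in absolute value and are not all zero. Hence $\sum_iM^iw^Td_{a_i}$ is a nonzero multiple of $M$, and

$$\operatorname{dist}(y,V_{S'})\ge M/\|w\|-\|z\|\ge\|z\|.\qquad\square$$

Exponentially large coefficients are unnecessary under a restricted isometry. If $\|Dx\|\ge\sigma\|x\|$ whenever $\|x\|_0\le2|A|+s$, one can take $y=z+M\sum_{a\in A}d_a$ with $M\ge2\|z\|/\sigma$. Any support missing an element of $A$ then leaves a distance at least $\sigma M-\|z\|\ge\|z\|$.

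### 5.2 Proof of theorem 1

Set $K:=\lceil n^{\gamma/50}\rceil$, so that $m\le K$ and $n^{-\gamma}=O(K^{-50})$. Rescale the atoms by rationals so that their norms lie in $[1-1/n,1]$. Let $H$ be $D^TD$ with its diagonal replaced by zeros.

We have $H_{ij}^2\le K/n$. Since $-I\preceq H\preceq D^TD$, we also have $\|H\|\le\|G\|\le Kp/n$. Finally, $G$ has trace $p$ and rank $n$, so

$$\sum_{i\ne j}G_{ij}^2\ge\frac{p^2}n-p\ge\frac{p^2}{Kn}.$$

Define $h_t(l):=\sqrt n\,H_{tl}$, and write $\langle f\rangle:=p^{-1}\sum_lf(l)$. The three bounds above give, for every function $f$,

$$h_t(l)^2\le K,\qquad\frac1p\sum_t\langle h_tf\rangle^2\le\frac{K^2}{n}\langle f^2\rangle,\qquad\frac1p\sum_t\langle h_t^2\rangle\ge\frac1{2K}.\tag{2}$$

Lemma 2 selects $m$ atoms whose pairwise inner products can be adjusted almost independently. Its proof uses dependent random choice [10].

**Lemma 2** *One can compute in polynomial time distinct indices $t_1,\dots,t_m$ such that the functions $\phi_{ij}:=h_{t_i}h_{t_j}$, $i<j$, satisfy*

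$$\langle\phi_{ij}^2\rangle\ge K^{-7},\qquad|\langle\phi_{ij}\rangle|\le\frac{K^6}{\sqrt n},\qquad|\langle\phi_{ij}\phi_{i'j'}\rangle|\le\frac{K^6}{\sqrt n}\quad\text{for }(i,j)\ne(i',j').$$

**Proof:** Let $L:=\{l:\langle h_l^2\rangle\ge1/(4K)\}$. By (2), $|L|\ge p/(4K^2)$. Draw $l_0$ uniformly in $L$. Then draw $t_1,\dots,t_m$ independently, with

$$\mathbb P(t_i=t\mid l_0)=\frac{h_{l_0}(t)^2}{p\langle h_{l_0}^2\rangle}\le\frac{4K^2}p.$$

The expected number of pairs with $t_i=t_j$ is at most $4K^4/p=o(1)$.

Since $H$ is symmetric, we have for $i\ne j$

$$\mathbb P(t_i=t,\ t_j=t')\le\frac{64K^4}{p^2}\langle h_t^2h_{t'}^2\rangle.$$

Thus $\mathbb P(\langle\phi_{ij}^2\rangle<K^{-7})\le64K^{-3}$, and there are at most $K^2$ pairs.

In each of the products $\phi_{ij}$ and $\phi_{ij}\phi_{i'j'}$, some position $a$ occurs only once. Condition on $l_0$ and on the other positions. The product then has the form $h_{t_a}f$, with $f$ fixed and $f^2\le K^3$. By (2),

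$$\mathbb E\langle h_{t_a}f\rangle^2\le4K^2\cdot\frac{K^2}n\cdot K^3=\frac{4K^7}n.$$

Each of the corresponding inequalities, of which there are at most $K^4$, therefore fails with probability at most $4K^{-5}$.

The expected number of violated conditions is thus less than 1. Each condition involves at most four of the $t_i$, so its conditional probabilities are computable in polynomial time. Fixing $l_0,t_1,\dots,t_m$ successively without increasing the conditional expectation gives the result. □

Let $T:=\{t_1,\dots,t_m\}$, let $J$ be the adjacency matrix of the graph, and set

$$\theta:=\frac{k}{nK^{10}}=O(K^{-60}).$$

We need the following consequence of Tropp's theorem 1.1 in [22]. Let $H$ be a symmetric $p\times p$ matrix with zero diagonal, and let $A$ contain each index independently with probability $\delta$. For $q\ge2$ and $q':=\max(q,2\ln p)$,

$$(\mathbb E\|H_{AA}\|^q)^{1/q}\le C_0\Big(q'\max_{i,j}|H_{ij}|+\sqrt{\delta q'}\,\max_j\|H_{\cdot j}\|+\delta\|H\|\Big),\tag{3}$$

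where $C_0$ is an absolute constant. Since $\|H_{AA}\|$ increases with $A$, this bound also holds when the inclusion probabilities are at most $\delta$.

**Lemma 3** *One can compute in polynomial time a set $A$ of $k-s$ linearly independent atoms, disjoint from $T$, with the following property. The projections of the other atoms onto $V_A^\perp$ are nonzero, and their normalizations $u_j$ satisfy, for $i\ne j$,*

$$|u_i^Tu_j|\le K^{-40},\qquad u_{t_i}^Tu_{t_j}=\theta\,\big(J_{ij}+O(K^{-5})\big).\tag{4}$$

**Proof:** Define

$$w:=\sum_{i<j}J_{ij}\frac{\phi_{ij}}{\langle\phi_{ij}^2\rangle}.$$

By lemma 2,

$$|w|\le K^{10},\qquad|\langle w\rangle|\le K^{15}/\sqrt n,\qquad|\langle w\phi_{ij}\rangle-J_{ij}|\le K^{15}/\sqrt n.$$

Let $N:=k(1+K^{-16})$. Put each $l\notin T$ in $A$ independently, with probability

$$\frac Np\big(1-K^{-10}w(l)\big)\in[0,2N/p].$$

Consider the variables

$$X_0:=|A|-N,\qquad X_{ij}:=\sum_{l\in A}\phi_{ij}(l)+NK^{-10}J_{ij}.$$

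Excluding $T$ changes their means by at most $2NK^2/p$. Their means are therefore $O(NK^6/\sqrt n)$, and their variances are at most $2NK^2$. Since $N\le n$, their second moments are $O(NK^{12})$.

Fix an even integer $q\ge50C/\gamma$, so that $p\le K^q$. By (3),

$$(\mathbb E\|H_{AA}\|^q)^{1/q}=O\Big(\ln n\sqrt{K/n}+\sqrt{NK\ln n/n}+NK/n\Big)\le K^{-24}.$$

Hence $\mathbb E\operatorname{tr}(H_{AA}^q)\le K^{-23q}$. The nonnegative variable

$$\Phi:=\frac{K^{34}}{N^2}\Big(X_0^2+\sum_{i<j}X_{ij}^2\Big)+K^{20q}\operatorname{tr}(H_{AA}^q)$$

thus has mean $O(K^{48}/N)+K^{-3q}<1$. It is a polynomial of degree at most $q$ in the indicators of $A$. The method of conditional expectations therefore finds, in polynomial time, a set $A$ with $\Phi<1$. For this set,

$$|X_0|\le NK^{-17},\qquad|X_{ij}|\le NK^{-17},\qquad\|H_{AA}\|\le K^{-20}.$$

In particular, $k\le|A|\le k+2kK^{-16}$. Delete arbitrary elements until $|A|=k-s$. At most $3kK^{-16}$ are deleted and $|\phi_{ij}|\le K$, so

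$$\sum_{l\in A}H_{t_il}H_{t_jl}=\frac1n\sum_{l\in A}\phi_{ij}(l)=-\theta J_{ij}+O(\theta K^{-5}).\tag{5}$$

The matrix $Q:=D_A^TD_A$ is invertible, with $\|Q^{-1}-I\|=O(K^{-20})$. Let $P$ be the orthogonal projector onto $V_A^\perp$. For $i,j\notin A$,

$$d_i^TPd_j=d_i^Td_j-H_{Ai}^TQ^{-1}H_{Aj}.$$

Here $\|H_{Ai}\|^2\le kK/n=\theta K^{11}=O(K^{-49})$. For $i\ne j$, the assumption $k\ge n^{1/2+\gamma}$ gives $|d_i^Td_j|\le\sqrt{K/n}=O(\theta K^{-39})$.

It follows that $\|Pd_i\|^2=1-O(K^{-49})$ and that $d_i^TPd_j=O(K^{-49})$ for $i\ne j$. This proves the first part of (4). Replacing $Q^{-1}$ by $I$ causes an error $O(\theta K^{-9})$, so (5) proves the second part. □

**Proof of theorem 1:** Let $z=\sum_ia_iu_{t_i}$ be defined by $z^Tu_{t_i}=1$ for all $i$. By (4), the Gram matrix of any $K$ or fewer of the $u_j$ is within $K^{-39}$ of the identity in operator norm. Therefore

$$\|a\|_1\le2K,\qquad m-\tfrac12\le\|z\|^2\le2K,\qquad|z^Tu_j|\le2K^{-39}\quad(j\notin A\cup T).$$

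Let $S$ be disjoint from $A$, with $|S|\le K$. Write $I+W$ for the Gram matrix of $(u_j)_{j\in S}$, and set $b:=(z^Tu_j)_{j\in S}$. Since $z\perp V_A$,

$$\operatorname{dist}(z,V_{A\cup S})^2=\|z\|^2-F(S),\qquad F(S):=b^T(I+W)^{-1}b.$$

If $|S\cap T|\le s-1$, then

$$F(S)\le\frac{s-1+4K^{-77}}{1-K^{-39}}\le s-\frac12.$$

The only other sets of size at most $s$ are the $s$-element subsets of $T$. For these, $\|W\|\le2K\theta$, and (4) gives

$$F(S)=s-\mathbf 1^TW\mathbf 1+O(K^3\theta^2)=s-2\theta\,e(S)+O(\theta K^{-3}),$$

where $e(S)$ counts the edges between the corresponding vertices.

Set $\rho:=\|z\|^2-s\ge1/2$. Compute a rational vector $z'$ with $\|z'-z\|\le\theta/(100K)$, and a rational $\epsilon\in[\rho+\theta/2,\rho+\theta]$. Replacing $z$ by $z'$ changes squared distances to subspaces by at most $\theta/10$. Apply lemma 1 to $A$ and $z'$ to obtain $y$.

If the graph has an independent set of size $s$, then $E_k(y)\le\rho+\theta/5\le\epsilon$. Otherwise $E_k(y)\ge\rho+9\theta/5\ge\epsilon+4\theta/5$. Since $\epsilon\le2K$, the relative gap is at least $2k/(5nK^{11})$, which exceeds $k/n^{1+\gamma}$.

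Finally, any $s+1$ elements of $T$ give $F(S)\ge s+1/2$. Least squares on $A\cup S$ then has error strictly below $\epsilon$. Perturbing any zero coefficients slightly gives $x^+$. □

### 5.3 Proof of corollary 1

We first record two facts about Gaussian matrices.

- For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [5].
- In a square Gaussian matrix, the distance from a column to the span of the others is distributed as $|\mathcal N(0,1)|$. The least singular value is therefore below $t$ with probability at most $n^{3/2}t$.

By the second fact and a union bound, with probability $1-o(1)$ every set of at most $n$ unrounded atoms has least singular value at least $2^{-n^2}$. On this event,

$$\text{rounding moves the projector onto each }V_S\text{ by at most }2^{-n^3/2}.\tag{6}$$

**Proof of part 1:** Given a graph on $m$ vertices, apply theorem 1 with $\gamma=1/8$, with $n$ a power of two of order $m^{400}$, and with $k=\lceil n^{3/4}\rceil$. Independent Set is NP-complete, so the first two claims follow. If the family is not computable, $D_n$ is supplied as advice.

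For the third claim, choose $L$, polynomial in the size of $(D,y,\epsilon)$, with the following two properties. In case i), some $k$-sparse ε-approximation has coefficients at most $2^L$ in absolute value; this follows from Cramer's rule. In case ii), every ε-approximation has at least $k+1$ coefficients of absolute value at least $2^{-L}$; otherwise deleting the smaller ones would contradict the gap.

For $\alpha\le1/(8kL)$, the minimum of $\sum_i|x_i|^\alpha$ is then at most $k2^{\alpha L}\le k+1/8$ in case i). It is at least $(k+1)2^{-\alpha L}\ge k+3/4$ in case ii). □

**Proof of part 2:** Draw $D$, apply theorem 1 and run the supposed algorithm. Accept if it returns a $k$-sparse ε-approximation. Positive instances are accepted with probability bounded away from 0, and negative instances with probability $o(1)$. Repetition gives $\mathrm{NP}\subset\mathrm{BPP}$.

It remains to treat $n^{1-\gamma}<k\le n-n^\gamma$. Let $k':=\lceil(n-k)^{3/4}\rceil$, and first put $k-k'$ fixed atoms in $A$. Up to the error (6), the projections of the other atoms form a Gaussian dictionary in dimension $n-k+k'\ge n^\gamma$. The construction of section 5.2 uses only the Gram matrix and its rank. We apply it to these projections with sparsity $k'$, and then apply lemma 1 to the union of the two forced sets. □

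### 5.4 Proof of theorem 2 and of corollary 2

Set $g:=\lceil4r/\gamma\rceil$. In the estimates below, implied constants may depend on $r$, $\gamma$ and $C$.

**Lemma 4** *From the Subset Sum instance one can compute distinct integers $\xi_1,\dots,\xi_m$ of absolute value $n^{O(1)}$, with $g\le m\le2gn^{\gamma/4}$, such that some $g$ of them sum to zero if and only if the instance has a solution.*

**Proof:** Let $\tau$ be the target and let $U:=gv2^v$. Split the integers into $g$ groups of size at most $\lceil v/g\rceil$. For each group $i$ and each distinct subset sum $\sigma$ of that group, form the number $\sigma+U(g+1)^i$.

A sum of $g$ such numbers equals $\tau':=\tau+U\sum_{i=1}^g(g+1)^i$ exactly when it uses each group once and the values $\sigma$ add up to $\tau$. This follows by reducing modulo $U$ and writing the quotient in base $g+1$. It remains to replace each number $x$ by $gx-\tau'$. □

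Let $R:=\lceil n^{1-\gamma}\rceil+1$. Form the matrix $(Z\,|\,b)$ in which each row

$$(1,\xi_i,\dots,\xi_i^{g-2}\mid\xi_i^g)$$

is repeated $R$ times. Index its rows by the set $T$ of the first $mR=O(n^{1-3\gamma/4})$ atoms. Vectors indexed by $T$ are extended by zeros when needed.

The determinant of $g$ different rows is, up to sign, $(\sum_i\xi_i)\prod_{i<j}(\xi_j-\xi_i)$, where the sum and product run over those rows. This gives two cases.

(a) If the instance has a solution, the product of the corresponding factors $X-\xi_i$ has no term in $X^{g-1}$. Hence $b+Z\lambda$ has $gR$ zero coordinates for some $\lambda$ with $\|\lambda\|\le n^{O(1)}$.

(b) Otherwise, any $g$ different rows form an invertible integer matrix with entries $n^{O(1)}$. Its least singular value is at least some $\beta=n^{-O(1)}$.

The next lemma turns the range of $Z$ into an approximate kernel, without creating other short relations.

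**Lemma 5** *Let $D$ be an unrounded Gaussian matrix. The greedy procedure below selects a set $A$ of linearly independent atoms, disjoint from $T$. With probability $1-o(1)$, the projector $P$ onto $V_A^\perp$ satisfies*

*i) $\|PDZ\lambda\|\le\eta\|Z\lambda\|$ for all $\lambda$, where $\eta:=\exp(-\gamma^2\ln^2n/(80g))$;*

*ii) $\|PDh\|\ge\|h\|$ whenever $h_A=0$, $\|h\|_0\le2|T|$ and $Z^Th_T=0$.*

**Proof:** Let $\zeta_1,\dots,\zeta_{g-1}$ be the Gram–Schmidt orthonormal basis of the range of $Z$, and let $v_a:=D\zeta_a$. For $0\le a\le g-1$, set

$$n_a:=\Big\lceil n^{1-\frac\gamma4\left(1+\frac a{g-1}\right)}\Big\rceil.$$

Start with $n-n_0$ fixed atoms outside $T$ in $A$. At any moment, let $P$ be the current projector and $\ell$ its rank. Phase $a$ lowers $\ell$ from $n_{a-1}$ to $n_a$ by repeating the following step.

> Take $\lfloor n^{\gamma/4}/4\rfloor$ atoms outside $T$ that have not yet been examined. Compute their scores $\omega_j:=d_j^Tu$, where $u:=Pv_a/\|Pv_a\|$. Add to $A$ the atom with the largest $|\omega_j|$.

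Including $T$, the procedure uses at most $2n$ atoms.

*Proof of i).* Given the past, the scores are independent standard Gaussians, and they are independent of the components of the atoms orthogonal to $u$. Except with probability $\exp(-n^{\Omega(1)})$, the selected atom therefore has $\omega^2\ge(\gamma/4)\ln n$, and its component in $V_A^\perp\cap u^\perp$ has squared norm $\chi\le2\ell$. The step multiplies $\|Pv_a\|^2$ by

$$1-\frac{\omega^2}{\omega^2+\chi}\le1-\frac{\gamma\ln n}{9\ell}.$$

The sum of $1/\ell$ over a phase is at least $\gamma\ln n/(4g)$. The other phases cannot increase $\|Pv_a\|$, and $\|v_a\|^2\le2n$ with probability $1-o(1)$. At the end,

$$\|Pv_a\|^2\le2n\exp\big(-\gamma^2\ln^2n/(36g)\big)$$

for every $a$. This proves i).

*Proof of ii).* Condition on the vectors $v_a$, on all scores, and on the atoms of $A$. These determine $P$. We define a matrix $\tilde D$, indexed by the complement of $A$, by resampling what has been revealed:

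- for each rejected atom, replace its score along the direction $u$ of its step by an independent standard Gaussian;
- in $D_T$, replace the images $v_a$ of the $\zeta_a$ by independent standard Gaussian vectors, and keep the action of $D_T$ on $\ker Z^T$;
- leave the unexamined atoms unchanged.

The retained components were never examined. Conditionally, $\tilde D$ is therefore a standard Gaussian matrix, and $P\tilde D$ is standard Gaussian in dimension $n':=n_{g-1}=\lceil n^{1-\gamma/2}\rceil$.

Since $|T|\ln p=o(n')$, the singular value bound of section 5.3 and a union bound give, with probability $1-o(1)$,

$$\|P\tilde Dh\|\ge\tfrac12\sqrt{n'}\,\|h\|\quad\text{whenever }\|h\|_0\le2|T|.$$

With probability $1-o(1)$, each rejected atom was moved by $O(\sqrt{\ln n})$. For $h$ as in ii), we have $\tilde D_Th_T=D_Th_T$, and so

$$\|(\tilde D-D)h\|=O\big(\sqrt{|T|\ln n}\big)\|h\|=o(\sqrt{n'})\,\|h\|.$$

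This proves ii). □

**Proof of theorem 2:** Let $z:=Db$, $s:=(m-g)R$ and $k:=|A|+s$. We first work with the unrounded matrix.

In case (a), the vector $x:=b+Z\lambda$ has at most $s$ nonzero coordinates. By lemma 5,

$$\|P(z-Dx)\|\le\eta\,n^{O(1)}.\tag{7}$$

In case (b), let $x_A=0$ and $\|x\|_0\le s+R-1$. Then $x_T$ has more than $(g-1)R$ zeros, so it vanishes on a set $I$ of $g$ coordinates carrying different rows. Write

$$x-b=Z\lambda+h,\qquad Z^Th_T=0.$$

We have $\|h\|_0\le2|T|$ and $h_I=-(b+Z\lambda)_I$. Hence $\|h\|\ge\beta\sqrt{1+\|\lambda\|^2}$. Since $\eta\|Z\|\le\beta/2$, lemma 5 gives

$$\|P(z-Dx)\|\ge\|h\|-\eta\|Z\lambda\|\ge\beta/2=n^{-O(1)}.\tag{8}$$

Now run the procedure on the rounded matrix. Comparing scores requires no normalization, so it uses only rational arithmetic. On the event giving (6), every $\|Pv_a\|$ is at least $2^{-n^2}$, because $|A\cup T|\le n$. Rounding therefore changes each score by less than $2^{-n^2}$. With probability $1-o(1)$, no two absolute scores in a batch are within $2^{-n}$ of each other, so the same set $A$ is selected. By (6), the distances from $z$ to the spaces $V_{A\cup S}$ also change by less than $2^{-n^2}$.

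Apply lemma 1 to the rounded data, and take for $\epsilon$ a power of two in $[\eta/4,\eta]$. In case (a), (7) gives $E_k(y)\le\eta^2n^{O(1)}\le\epsilon$. In case (b), (8) gives

$$E_{k+R-1}(y)\ge n^{-O(1)}>\eta^{-1/2}\epsilon.$$

This proves the theorem with $c=\gamma^2/(160g)$. The reduction performs $O(n)$ rational projections and one application of lemma 1, on data whose entries have $O(n^3)$ bits. The exponent of its running time is thus independent of $r$. □

**Proof of corollary 2:** Suppose that such an algorithm exists, and fix $r$. Given a Subset Sum instance of size $v$, set $n:=\lceil2^{v/r}\rceil$, draw $D$, apply theorem 2 and run the algorithm. Accept if its output satisfies

$$\|x\|_0\le k+n^{1-\gamma}\quad\text{and}\quad\|y-Dx\|^2\le\Lambda(n)\epsilon.$$

Positive instances are accepted with probability bounded away from 0. Negative instances are accepted with probability $o(1)$, since $\Lambda(n)\le n^{c\ln n}$ for large $n$. A constant number of repetitions solves Subset Sum in time $O(2^{C'v/r})$, with $C'$ independent of $r$. As $r$ is arbitrary, this contradicts the hypothesis. □
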